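# Instance-Optimal Private Adaptive Optimization over Symmetric Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Private adaptive optimizers try to fit their noise to the gradient geometry. For general convex losses, existing guarantees either assume this geometry is known or do not show that it is learned well. We propose DP-Peel, a first-order method that needs no auxiliary data. On the ball of any symmetric norm, its excess empirical risk is governed by an explicit function Ψ of the per-example gradient magnitudes along its trajectory. For every matrix of magnitudes, we show that Ψ is also a lower bound for all private algorithms, including those given the matrix in advance. One method is therefore minimax optimal, up to logarithmic factors, for every symmetric domain and every per-example constraint on gradient magnitudes.

## 1 Introduction

Adaptive methods such as AdaGrad [1] exploit differences in scale between coordinates, and isotropic privacy noise can erase those differences. Li et al. [2] proposed DP², which estimates a preconditioner from earlier private gradients. Their main theorem allows a constant number of preconditioner updates, depends on how much gradients change between updates, and suggests constant-factor gains over DP-SGD. Polynomial gains are known when the coordinate scales [3] or the sparsity level [4] are supplied. This leads to our question: **can one private optimizer do as well as every algorithm that is told the gradient magnitudes?**

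Our starting observation is that a failure to reduce the noise is itself evidence of hardness. Suppose each example may contribute to only k frequent coordinates, and we retry on the examples that exceed this quota. Either their number keeps halving, or they form a dense submatrix on which every private algorithm has large error. We raise the noise only in the second case. Submatrices found at different iterations can be merged, so the geometry need not be stable over time.

**Contributions.** We prove a convergence bound for nonsmooth convex losses on every symmetric domain, with no staleness factor (Theorem 2). We prove a matching lower bound for every matrix of magnitudes (Theorem 3). Together they determine the minimax risk of a large family of problems (Corollary 1). Up to logarithms, our bound improves that of [2] by √d in the worst case, and by as much as d on structured data.

## 2 Background and Related Work

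**Definition 1 (Differential privacy [5]).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all datasets $D,D'$ that differ by replacing one example.

**Private Convex Optimization.** Worst-case rates are known in Euclidean [6] and several non-Euclidean geometries [7, 8]. Ghazi et al. [4] give nearly optimal Euclidean rates for sparse gradients, and ask whether these can be attained without knowing the sparsity. Our result answers this up to logarithms.

**Private Adaptation to Geometry.** The closest work is that of Asi et al. [3]. They obtain nearly optimal rates on the Euclidean ball and the box for known coordinate scales. They estimate the scales for generalized linear models under a moment-ratio condition when $n\gtrsim\sqrt d/\varepsilon$. For a single mean, earlier methods adapt to the radius of the data [9], to coordinate variances [10], or to row sparsity [11]. Gaucher et al. [12] show that adapting to an unknown covariance has a dimension-dependent cost. That result concerns deviations from an unknown mean, whereas our benchmark uses uncentered magnitudes.

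**Borrowed Techniques.** Charging an example only for the positive threshold tests it affects is due to Kaplan et al. [13]; see also [14, 15]. Multilevel debiasing [16] was applied to private gradients in [4]. Our peeling resembles that used for densest subgraphs [17]. The update rule uses a correction term of the kind found in [18]. The lower bound combines fingerprinting [19] with absolute-value losses as in [7].

**Notation.** We minimize $F(w)=\frac1n\sum_i f(x^i;w)$, where each loss is convex. We write $g^{i,t}$ for a subgradient of loss $i$ at $w^t$, chosen as a function of $(x^i,w^t)$, and $g^t$ for the average over $i$. Absolute values, powers and inequalities of vectors and matrices are entrywise.

A norm $\|\cdot\|$ on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes. We normalize $\|e_1\|=1$ and denote the dual norm by $\|\cdot\|_*$. For an indicator vector $\mathbf 1_s$ with $s$ ones, let
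$$r_s=1/\|\mathbf 1_s\|,\qquad \phi_s=\|\mathbf 1_s\|_*=s\,r_s .$$
The last identity follows by averaging over permutations. The sequence $r_s$ is nonincreasing and $\phi_s$ is nondecreasing. For a sequence of vectors, define the norm $\mathrm{Sq}(y)=\|(\sum_t (y^t)^2)^{1/2}\|_*$.

Throughout, $\varepsilon,\delta\in(0,1]$, $T$ is the number of iterations, $L=\lceil\log_2(4ndT)\rceil$, and $\lesssim$ hides absolute constants.

## 3 DP-Peel: Private Adaptive Optimization by Peeling

We first give the update rule (Section 3.1) and then construct the private gradients it receives (Section 3.2).

### 3.1 Adaptive updates in non-private settings

Define
$$\psi(x)=9|x|+4\int_0^{|x|}\ln(1+z/r_d)\,dz,\qquad \chi(x)=\sum_{s\in\{1,2,4,\dots\},\ s\le d}\frac{(|x|-r_s)_+}{\phi_s}.$$
Given vectors $\tilde g^1,\tilde g^2,\dots$, let $v^t=(\sum_{t'\le t}(\tilde g^{t'})^2)^{1/2}$ be the AdaGrad preconditioner. Start from $w^1=0$ and $\Lambda^0=0$. Set $\Lambda^t=2\|v^t\|_*$ if $\|v^t\|_*>\Lambda^{t-1}$, and $\Lambda^t=\Lambda^{t-1}$ otherwise. On the ball of radius $R$, update
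$$w^{t+1}\in R\cdot\arg\min_{\|u\|\le1}\Big\{\sum_{t'\le t}\langle\tilde g^{t'},u\rangle+\sum_j\big(v^t_j\psi(u_j)+2\Lambda^t\chi(u_j)\big)\Big\}.\tag{1}$$

**Proposition 1.** For every sequence $\tilde g$ and every $\|w\|\le R$,
$$\sum_{t=1}^T\langle\tilde g^t,w^t-w\rangle\lesssim R\log(2d)\,\mathrm{Sq}(\tilde g).$$

### 3.2 Constructing private gradients

The basic routine estimates the column sums of a binary matrix. All noise variables are independent.

> **Algorithm 1: Count$(P,\eta)$**, for $P\in\{0,1\}^{n\times d}$ and $\eta\le1$.
>
> Initialize the estimate to $0$, and let $\sigma_c=c/(30L^3)$. For $c=2^L,2^{L-1},\dots$, while $\eta\sigma_c\ge1$, run the following *stage*.
>
> 1. Set $X=[n]$.
> 2. For each *quota* $k=1,2,4,\dots,2^{L-1}$ with $k\le(\eta\sigma_c)^2$, repeat this *pass* $L$ times:
>    - Make the rows of $X$ active and set $S=\emptyset$.
>    - For $j=1,\dots,d$, let $x_j$ count the active rows with a one in column $j$, and draw a standard logistic variable $\xi$. If $x_j+\sigma_c\xi\ge c/(3L^2)$, add $j$ to $S$ and deactivate every row that now has $k+1$ ones in $S$.
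>    - The rows still active *finish*. On the columns $S$, add their sum plus $\mathcal N(0,k\eta^{-2}I)$ to the estimate. Erase their ones in $S$, and remove them from $X$.
> 3. Erase all ones in the rows that remain in $X$.
>
> Return the estimate.

The routine **Mean** handles real gradients. It truncates entries to $[-C,C]$ and keeps $L$ binary digits of their positive and negative parts. This gives a matrix $\sum_{b=1}^L C2^{-b}(P^{b,+}-P^{b,-})$, where each $C2^{-b}P^{b,\pm}$ is dominated by the gradient magnitudes. Mean runs Count on these $2L$ binary matrices, recombines the answers, divides by $n$, and truncates to $[-C,C]$.

Mean is biased, especially at small budgets. We correct this with occasional calls at larger budgets.

> **Algorithm 2: DP-Peel.**
>
> Let $\omega=1+\frac2\varepsilon\ln\frac4\delta$, $\rho=\frac1{4\omega^2}$, $M=\lfloor\log_2T\rfloor$, and $\eta_\ell^2=\frac{2^\ell\rho}{49L^5T}$.
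>
> 1. Draw independent $B_{t\ell}\sim\mathrm{Bernoulli}(2^{-\ell})$ for $t\in[T]$, $\ell\in[M]$.
> 2. For $t=1,\dots,T$, apply (1) with
> $$\tilde g^t=G^{t,0}+\sum_{\ell=1}^M2^\ell B_{t\ell}\,(G^{t,\ell}-G^{t,\ell-1}).$$
> Here $G^{t,\ell}=\mathrm{Mean}((g^{i,t})_i,\eta_\ell)$ is computed only if needed.
> 3. If $\sum_{t,\ell}2^\ell B_{t\ell}>4LT$, return $\hat w=0$. Otherwise return $\hat w=\frac1T\sum_tw^t$.

**Privacy guarantees.** Negative tests cost nothing in our accounting, and the quotas limit the cost of everything else.

**Theorem 1 (Privacy of Algorithm 2).** DP-Peel is $(\varepsilon,\delta)$-DP.

## 4 Convergence Analysis

All proofs appear in the appendices.

### 4.1 Upper Bound

**Assumption 1.** The domain is $W=\{w:\|w\|\le R\}$ for a known symmetric norm and radius.

**Assumption 2.** $\|g^{i,t}\|_\infty\le C$ for all $i,t$.

The assumptions of [2] are covered by taking the Euclidean ball of radius $R$ around the initial point.

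**Definition 2.** A *block* of a matrix $A\in\mathbb R_+^{n\times d}$ consists of numbers $a,c>0$, a row set $X$ and a nonempty column set $S$, such that every column in $S$ has at least $c$ entries $\ge a$ within $X$. Let $\Psi(0)=0$ and otherwise
$$\Psi(A)=\max_{\text{blocks}}\ a\,\phi_{|S|}\min\Big\{c,\ \frac1\varepsilon\sqrt{c|S|/|X|}\Big\}.$$

The minimum compares ignoring a column with adding Gaussian noise calibrated to rows of $c|S|/|X|$ entries.

Let $A^t$ have rows $|g^{i,t}|$. Let $\Psi_{\rm traj}$ be the largest value of $\Psi$ on a matrix with rows $|g^{i,t_i}|$, over all choices $t_1,\dots,t_n\in[T]$.

**Theorem 2 (Convergence of Algorithm 2 for convex problems).** Under Assumptions 1 and 2,
$$\mathbb E F(\hat w)-\min_WF\ \lesssim\ \frac{LR}{T}\bigg(\mathbb E\Big\|\Big(\sum_{t=1}^T(g^t)^2\Big)^{1/2}\Big\|_*+C\bigg)+L^{13}\log(4/\delta)\,\frac{R\,\mathbb E\Psi_{\rm traj}}{n}.$$
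If $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le2$, then $\Psi_{\rm traj}$ may be replaced by $\max_t\Psi(A^t)$.

The first term is a noise-free AdaGrad-type rate, at most $2LRCd/\sqrt T$. The second is the price of privacy, and it does not involve $C$.

### 4.2 Lower Bound

Let $\mathcal F(A)$ be the set of datasets in which every subgradient of loss $i$ has absolute value at most $A_i$, the $i$-th row of $A$.

**Theorem 3 (Lower bound for every magnitude matrix).** Let $\delta\le1/(100n)$ and fix any $A$. Every algorithm that is $(\varepsilon,\delta)$-DP on $\mathcal F(A)$ has expected excess risk at least $R\Psi(A)/(3200n)$ on some dataset in $\mathcal F(A)$. The algorithm may depend on $A$.

Call $\mathcal G\subset\mathbb R^d$ *solid* if $g\in\mathcal G$ and $|g'|\le|g|$ imply $g'\in\mathcal G$.

**Corollary 1.** Let $\delta\le1/(100n)$ and let $\mathcal G_1,\dots,\mathcal G_n$ be nonempty bounded solid sets. Consider datasets in which loss $i$ has its subgradients in $\mathcal G_i$. Up to a factor $O(\log^{13}(2nd)\log(4/\delta))$, the minimax private excess risk over $W$ is
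$$\frac Rn\ \sup\{\Psi(A):A\ge0,\ A_i\in\mathcal G_i\text{ for all }i\}.$$
DP-Peel attains it with $T=(nd)^2$, knowing about the sets only $C=\max_i\sup_{g\in\mathcal G_i}\|g\|_\infty$.

This follows from Theorems 2 and 3, because single-entry blocks show that the supremum is at least $C$. An overestimate of $C$ can be absorbed by increasing $T$.

## 5 Comparison with Earlier Guarantees

### 5.1 DP-Peel compared with DP²

Consider Theorem 2 of [2], in its notation, with delay $\upsilon T\ge2$. Its first term is at least $R^2d/\sqrt T$, because $\|D^t\|_1\ge\alpha d$ and the exponent of $\alpha\le1$ is at least one. The first SGD phase alone makes its second term $\gtrsim\sqrt\upsilon\,d\sigma^2C^2/(b^2\sqrt T)$. With the noise multiplier of their Theorem 1, the sum is therefore
$$\gtrsim\ \upsilon^{1/4}\,\frac{RC\,d\sqrt{\log(1/\delta)}}{n\varepsilon}$$
for every $T$. Under the same assumptions, Proposition 2 below with $D=C\mathbf 1$ shows that our bound is $\tilde O(RC\sqrt d/(n\varepsilon))$ at worst.

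### 5.2 DP-Peel compared with methods that know the geometry

The quantity Ψ is at most a constant times the noise plus clipping bias of any diagonal preconditioner.

**Proposition 2.** Suppose $0\le A'\le A$, $D>0$, and $\|A'_i/D\|_2\le1$ for all $i$. Then
$$\Psi(A)\le12\Big(\|D\|_*/\varepsilon+\Big\|\sum_i(A_i-A'_i)\Big\|_*\Big).$$

**Unknown coordinate scales.** Suppose $|g^{i,t}|\le\lambda$. Taking $D\propto\lambda^{1/2}$ gives $\tilde O(R\|\lambda\|_1/(n\varepsilon))$ on the Euclidean ball. Taking $D\propto\lambda^{2/3}$ gives $\tilde O(R\|\lambda\|_{2/3}/(n\varepsilon))$ on the box. These are the rates of [3], now for general convex losses and unknown $\lambda$.

**Drifting geometry.** On the Euclidean ball, suppose $\lambda$ is a permutation of $(1/j)_{j\le d}$ that changes arbitrarily with $w$. The last part of Theorem 2 gives $\tilde O(R/(n\varepsilon))$. A fixed diagonal ellipsoid containing all such gradients has $D\ge\mathbf 1$, and so a noise term of at least $R\sqrt d/(n\varepsilon)$.

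**General norms and sparsity.** For symmetric gradient constraints, the rate has a closed form.

**Proposition 3.** Let every $\mathcal G_i$ be the set of $k_0$-sparse vectors in the unit ball of a symmetric norm $\|\cdot\|_\sharp$. Up to constants, the rate in Corollary 1 equals
$$R\max_{k\le k_0,\ k\le s\le d}\ \frac{\phi_s}{\|\mathbf 1_k\|_\sharp}\min\Big\{\frac ks,\frac{\sqrt k}{n\varepsilon}\Big\}.$$

For two Euclidean norms this is the rate $R\min\{1,\,k_0^{1/4}/\sqrt{n\varepsilon},\,\sqrt d/(n\varepsilon)\}$ of [4], obtained without knowing $k_0$.

## 6 Conclusion and Future Work

On symmetric domains, advance knowledge of per-example constraints on gradient magnitudes improves private convex optimization by at most a polylogarithmic factor. The result is theoretical: DP-Peel uses full batches, and its logarithmic factors are large. It would be useful to reduce both costs. We also leave open the case of domains invariant only under sign changes, and whether $\max_t\Psi(A^t)$ suffices on the box.

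## References

1. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
2. T. Li, M. Zaheer, Z. Liu, S. Reddi, B. McMahan, V. Smith. Differentially private adaptive optimization with delayed preconditioners. ICLR, 2023.
3. H. Asi, J. Duchi, A. Fallah, O. Javidbakht, K. Talwar. Private adaptive gradient methods for convex optimization. ICML, 2021.
4. B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
5. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
6. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS, 2014.
7. H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in ℓ₁ geometry. arXiv:2103.01516.
8. S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. arXiv:2207.08347.
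9. Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021.
10. Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.
11. W. Dong, Q. Luo, G. Fanti, E. Shi, K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116.
12. R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
13. H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. arXiv:2010.00917.
14. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. arXiv:2008.11193.
15. E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
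16. J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. WSC, 2015.
17. B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. VLDB, 2012.
18. L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible. COLT, 2021.
19. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

By scaling, take $R=1$. Let $\mathcal R_t$ be the regularizer in (1), so that $0=\mathcal R_0\le\mathcal R_1\le\cdots$. Let $\mathcal B_t$ be the Bregman divergence of $\mathcal R_{t-1}$ from $w^t$ to $w^{t+1}$, using the subgradient that certifies the optimality of $w^t$. It splits into nonnegative divergences, one for each summand of the regularizer. Telescoping the optimal values in (1) bounds the regret by $\mathcal R_T(w)+\sum_t\Gamma_t$, where
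$$\Gamma_t=\langle\tilde g^t,w^t-w^{t+1}\rangle-\mathcal B_t-(\mathcal R_t-\mathcal R_{t-1})(w^{t+1}).$$

Since $r_d\ge1/d$, we have $\psi(w_j)\lesssim|w_j|\log(2d)$. Fewer than $s$ coordinates of $|w|$ exceed $r_s$, and their sum is at most $\phi_s$. Hence $\sum_j\chi(w_j)\le\log_2(2d)$. As $\Lambda^T\le2\|v^T\|_*$, this gives $\mathcal R_T(w)\lesssim\log(2d)\|v^T\|_*$.

If $\Lambda$ changes at step $t$, then $\Gamma_t\le2\|\tilde g^t\|_*\le\Lambda^t$. Group the other steps by their common value $\Lambda$. Fix a group, let $\bar v$ be its last preconditioner, and let $m_j$ be the rank of $\bar v_j$ in decreasing order. Then $\bar v_j\le\Lambda/\phi_{m_j}$.

For a step in this group and a coordinate $j$, write
$$x=w^t_j,\quad y=w^{t+1}_j,\quad g=|\tilde g^t_j|,\quad v=v^{t-1}_j,\quad \Delta=v_j^t-v.$$
We claim that coordinate $j$ contributes at most $6\Delta r_{m_j}$ to $\Gamma_t$. The increase in the regularizer contributes at most $-9\Delta|y|$. The claim is clear for $g=0$, and there are three other cases.

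1. **$0<g\le v$.** Here $\Delta\ge g^2/(3v)$. Put $z=|x-y|$ and $p=|y|+r_d$. The divergence of $v\psi$ is at least $2vz^2/(p+z)$. If $z\ge p$, this is at least $gz$. Otherwise $gz-vz^2/p\le g^2p/(4v)\le\Delta p$. The contribution is at most $\Delta r_d$.

2. **$g>v$ and $|x|\le r_s$**, where $s$ is the largest power of two not exceeding $m_j$. Here $g\le3\Delta$, so the contribution is at most $3\Delta r_s\le6\Delta r_{m_j}$.

3. **$g>v$ and $|x|>r_s$.** Let $s'\le s$ be the least power of two with $r_{s'}<|x|$. Then $s'>1$, $r_{s'}\ge r_{s'/2}/2\ge|x|/2$, and $\Lambda/\phi_{s'}\ge g$. The divergence of $2\Lambda\chi$ is at least $2g(r_{s'}-|y|)_+\ge g|x|-2g|y|$. The contribution is at most $3g|y|-9\Delta|y|\le0$.

The group therefore contributes at most $6\sum_j\bar v_jr_{m_j}\le6\Lambda\sum_{m\le d}1/m$. Successive values of $\Lambda$ at least double, so summing over groups completes the proof. ∎

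### A.2 Proof of Theorem 1

Condition on the coins $B$, which are independent of the data. We may assume that the cap in Step 3 holds, since otherwise the output is constant.

The *transcript* consists of all test outcomes and noisy sums. It determines the iterates. Given the transcript, the state of each row depends only on that row's example.

Compare the real run with one in which example $i$ always has zero gradient. Charge $\sigma_c^{-2}$ for each positive test to which its real row contributes a one, and $\eta^2$ for each noisy sum. A pass costs at most $(k+1)\sigma_c^{-2}+\eta^2\le3\eta^2$. A call to Mean has at most $2L^4$ passes. On every transcript, the total charge is thus at most
$$6L^4\eta_0^2\Big(T+\tfrac32\sum_{t,\ell}2^\ell B_{t\ell}\Big)\le42L^5T\eta_0^2\le\rho.$$

Let $\mathsf P,\mathsf Q$ be the two transcript laws, in either order. We claim that the conditional likelihood ratio $Z$ of each step satisfies
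$$\mathbb E_{\mathsf Q}\big[Z^\omega e^{-\omega^2\cdot\text{charge}}\mid\text{past}\big]\le1.$$
For a noisy sum, the row shifts the mean by at most $\sqrt k$ in Euclidean norm, so $\mathbb E_{\mathsf Q}Z^\omega\le e^{\omega(\omega-1)\eta^2/2}$.

For a test that the row affects, the log-odds shift by $z=\pm1/\sigma_c$, and $\omega|z|\le\omega\sqrt\rho=1/2$. If the test is positive with $\mathsf Q$-probability $p$, the expectation is
$$\frac{1-p+pe^{\omega z-\omega^2z^2}}{(1-p+pe^z)^\omega}.$$
The numerator is at most $1+p\omega z$, because $e^{y-y^2}\le1+y$ for $y\ge-1/2$. The denominator is at least $1+p\omega z$ by Bernoulli's inequality. This proves the claim.

Multiplying over steps gives $\mathbb E_{\mathsf Q}(d\mathsf P/d\mathsf Q)^\omega\le e^{\omega^2\rho}=e^{1/4}$. By Markov's inequality,
$$\mathsf P\big(d\mathsf P/d\mathsf Q>e^{\varepsilon/2}\big)\le e^{1/4}\delta/4\le\delta/3.$$
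The two runs are therefore $(\varepsilon/2,\delta/3)$-indistinguishable. A replacement takes two such comparisons, and $(1+e^{\varepsilon/2})\delta/3\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Fix a binary matrix $P$ and a parameter $\eta\le\varepsilon$. For $0<\tau\le c$, call a column set $S$ **$(c,\tau)$-hard** if some row set $X$ with
$$|X|\le c|S|/(\tau\eta)^2$$
contains at least $c$ ones of every column in $S$. The empty set is hard, and decreasing $\tau$ preserves hardness. If $aP\le A$, Definition 2 gives
$$a\tau\|\mathbf 1_S\|_*\le(\varepsilon/\eta)\,\Psi(A).\tag{2}$$

### B.1 Errors occur only on hard sets

**Lemma 1.** There is a list of $O(L^2)$ pairs $(c_\pi,\tau_\pi)$, depending only on $L$ and $\eta$, with the following property. If all standardized noise variables in Count$(P,\eta)$ lie in $[-5L,5L]$, then there are $(c_\pi,\tau_\pi)$-hard sets $S_\pi$ with
$$\Big|\mathrm{Count}(P,\eta)-\sum_iP_i\Big|\lesssim L^4\sum_\pi\tau_\pi\mathbf 1_{S_\pi}.$$

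*Proof.* In stage $c$, put $c'=c/(6L^2)=5L\sigma_c\ge1/\eta$. A positive test has $x_j\ge c'$, and a negative test has $x_j<3c'$. We use three facts.

**Column counts halve.** Every column has at most $c$ ones at the start of stage $c$. This holds initially. A one that survives the stage lies in a row that finished in some pass, and in a column that tested negative in that pass. There are at most $L^2$ passes, so at most $3c'L^2=c/2$ ones survive in each column.

**Small errors are justified.** If each column of $S$ has at least $h\ge1$ ones, these can be covered by $2h|S|$ rows. Hence
$$S\text{ is }\big(h,\tfrac12\min\{h,1/\eta\}\big)\text{-hard}.\tag{3}$$

**An unsuccessful quota yields hard sets.** Suppose $X$ is nonempty after the $L$ passes with quota $k$. Since $n<2^L$, one of these passes started from a set $X^*$ and deactivated more than half of it. Each deactivated row has more than $k$ ones in the selected set $S^*$, so $|S^*|\ge k|X^*|/(2c)$.

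For $h\le c'$, let $U_h$ be the columns of the input matrix with at least $h$ ones in $X^*$. Then $U_h\supseteq S^*$, so $|X^*|\le2c|U_h|/k$. Thus
$$U_h\text{ is }\Big(h,\ \min\big\{h,\ \eta^{-1}\sqrt{hk/(2c)}\big\}\Big)\text{-hard}.\tag{4}$$
All later sets $X$ in this stage are subsets of $X^*$.

The error has three sources, which we bound in turn.

1. **Gaussian noise.** Every column selected at quota $2k$ lies in $U_{c'}$. Since $\sqrt k/\eta\le\sigma_c$, (4) applies with $\tau=\sqrt{k/12}/(L\eta)$. The $L$ passes add at most $5L^2\sqrt{2k}/\eta\lesssim L^3\tau$ to such a column. For quota 1, use (3) with $h=c'$.

2. **Ones erased in Step 3.** If any row remains, the last quota has $k<d$, and so $2k>(\eta\sigma_c)^2$. For $h\le c'$,
$$\frac{hk}{2c\eta^2}\ge\frac{hc}{3600L^6}\ge\frac{h^2}{600L^4}.$$
Hence $U_h$ is $(h,\tau)$-hard with $\tau=h/(25L^2)$. If a column loses $y\in[1,c]$ ones, let $h$ be the largest power of two not exceeding $\min\{y,c'\}$. The column lies in $U_h$, and $y\le12L^2h=300L^4\tau$.

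3. **Ones left after the last stage.** Each column retains $y<30L^3/\eta$ ones. If $h\le y<2h$ for a power of two $h$, then (3) applies with a value $\tau$ satisfying $y\le120L^3\tau$.

The pairs are indexed by a stage and a quota, by a stage and a power of two, or by a power of two alone. There are $O(L^2)$ of them. ∎

### B.2 Merging hard sets across iterations

**Lemma 2.** Let $I\subseteq[T]$ have size $m\ge1$, with $m\eta^2\le\varepsilon^2$. For $t\in I$, let $S_t$ be $(c,\tau)$-hard for a binary matrix $P^t$ with $aP^t\le A^t$. Then
$$a\tau\,\mathrm{Sq}\big((\mathbf 1_{S_t})_{t\in I}\big)\lesssim LK\,\Psi_{\rm traj},\qquad K:=\varepsilon\sqrt m/\eta.$$
For $\ell_p$ with $p\le2$, the same bound holds with $\max_t\Psi(A^t)$.

*Proof.* For $q\ge2$, the triangle inequality in $\ell_{q/2}$ gives $\mathrm{Sq}(y)^2\le\sum_t\|y^t\|_q^2$. So the last assertion follows from (2).

In general, fix a power of two $h\le m$. Let $U$ be the columns lying in at least $h$ of the sets $S_t$, and suppose $u=|U|\ge1$. There are at most $L$ values of $h$, so it suffices to prove
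$$a\tau\sqrt h\,\phi_u\lesssim K\Psi_{\rm traj}.\tag{5}$$
Let $s=\max_t|S_t|$. If $u\le s$, then (5) follows from (2). Assume $u>s$.

The witnessing row sets $X_t$ have size at most $N=cs/(\tau\eta)^2$. Give each row $i$ an independent uniform time $t_i\in I$, and set $X'=\{i:i\in X_{t_i}\}$. Then $\mathbb E|X'|\le N$.

For $j\in U$, let $Z_j$ count the rows $i\in X'$ with $P^{t_i}_{ij}=1$. This is a sum of independent Bernoulli variables with mean at least $\kappa=ch/m$. Using $\tau\le c$, $K\ge m$ and $u>s$,
$$\kappa\ge\frac{\tau\sqrt h}{K},\qquad\frac1\varepsilon\sqrt{\frac{\kappa u}N}\ge\frac{\tau\sqrt h}{K}.\tag{6}$$

1. **$\kappa\ge1$.** The Paley–Zygmund inequality gives $\Pr[Z_j\ge\kappa/2]\ge1/8$. So with probability at least $1/15$, at least $u/16$ columns have $Z_j\ge\kappa/2$. Also $\Pr[|X'|>16N]\le1/16$. Some choice of times therefore gives a block showing
$$\Psi_{\rm traj}\gtrsim a\phi_u\min\{\kappa,\ \varepsilon^{-1}\sqrt{\kappa u/N}\}.$$

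2. **$\kappa<1$.** Now $\Pr[Z_j\ge1]\ge1-e^{-\kappa}\ge\kappa/2$. Some choice of times gives $u'\ge\kappa u/2$ nonempty columns in $U$. Covering them with at most $u'$ rows shows $\Psi_{\rm traj}\ge a\phi_{u'}\ge a\kappa\phi_u/2$.

Both cases use $\phi_{u'}\ge(u'/u)\phi_u$ for $u'\le u$. In either case, (6) gives (5). ∎

### B.3 Completing the proof

For the analysis, define $G^{t,\ell}$ for all $t$ and $\ell$. The coins at time $t$ are independent of $w^t$ and of these estimates at time $t$. Averaging $\tilde g^t$ over those coins gives $G^{t,M}$. By convexity and Proposition 1, the average iterate has expected excess risk
$$\lesssim\frac{LR}T\,\mathbb E\,\mathrm{Sq}(\tilde g)+\frac RT\sum_t\mathbb E\|g^t-G^{t,M}\|_*.\tag{7}$$

**Exceptional events.** Let $\mathcal E$ be the event that the cap in Step 3 holds and all standardized noise variables lie in $[-5L,5L]$. There are at most $4dTL^5$ such variables, each failing with probability at most $2e^{-5L}$. The variables $2^\ell B_{t\ell}/T$ lie in $[0,1]$ and have total mean $M\le L$. The cap thus fails with probability at most $e^{(e-1)L-4L}$. Hence $\Pr[\mathcal E^c]\lesssim8^{-L}\le(dT)^{-3}$.

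We always have $|G^{t,\ell}|\le C$ and $|\tilde g^t|\le5CT$. So $\mathcal E^c$, including the possibility of returning $0$, contributes $O(LRC/T)$.

**The main event.** Let $\mu^t$ be the mean of the rounded gradients, so $\|\mu^t-g^t\|_*\le Cd2^{-L}\le C/T$. Put $e^{t,\ell}=G^{t,\ell}-\mu^t$. The final truncation in Mean cannot increase $|e^{t,\ell}|$. On $\mathcal E$, Lemma 1 bounds $|e^{t,\ell}|$ by $O(L^4/n)$ times a sum of $O(L^3)$ terms $a\tau\mathbf 1_S$. Their parameters $(a,c,\tau)$ do not depend on $t$.

By (2), the bias satisfies
$$\|e^{t,M}\|_*\lesssim L^7\frac{\varepsilon}{\eta_M}\frac{\Psi(A^t)}n\lesssim L^{10}\log(4/\delta)\frac{\Psi(A^t)}n.$$

Let $I_0=[T]$ and $I_\ell=\{t:B_{t\ell}=1\}$. On $\mathcal E$ we have $|I_\ell|\le4LT2^{-\ell}$, so $|I_\ell|\eta_\ell^2\le\varepsilon^2$. Lemma 2 gives
$$2^\ell\,\mathrm{Sq}\big((e^{t,\ell})_{t\in I_\ell}\big)\lesssim L^8\,\frac{\varepsilon\sqrt{LT}}{\eta_0}\,\frac{\Psi_{\rm traj}}n\lesssim L^{11}\log(4/\delta)\frac{T\Psi_{\rm traj}}n.$$
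For $\ell\ge1$, the same bound holds for $(e^{t,\ell-1})_{t\in I_\ell}$. Summing over levels,
$$\mathrm{Sq}(\tilde g)\lesssim\mathrm{Sq}(g)+C+L^{12}\log(4/\delta)\,T\Psi_{\rm traj}/n.$$
Substituting into (7) proves the theorem. The $\ell_p$ statement uses the last assertion of Lemma 2. ∎

## Appendix C. Proof of Theorem 3

Assume $A\ne0$ and take a block attaining $\Psi(A)$, with $c$ an integer. Write $s=|S|$ and $k=cs/|X|$. In each column of $S$, mark exactly $c$ entries $\ge a$ within $X$. Let
$$c'=\max\big\{1,\min\{c,\lfloor\sqrt k/(100\varepsilon)\rfloor\}\big\}\ \ge\ \tfrac1{200}\min\{c,\sqrt k/\varepsilon\}.$$

**Thinning.** Keep each row of $X$ with probability $c'/c$. A binomial variable with integer mean has that mean as a median. So with probability at least $1/3$, some $s'\ge s/4$ columns keep at least $c'$ marks. With probability at least $3/4$, at most $4c's/k$ rows are kept. Fix an outcome with both properties, and retain exactly $c'$ marks in each of these $s'$ columns. If row $i$ has $k_i$ marks, then by Cauchy–Schwarz,
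$$\sum_ik_i=c's',\qquad\sum_i\sqrt{k_i}\le4c's'/\sqrt k.\tag{8}$$

**The losses.** Put $r=Rr_{s'}$. For signs $y_{ij}$ on the marks, let loss $i$ be $a\sum_j|w_j-ry_{ij}|$, summed over its marks. These datasets belong to $\mathcal F(A)$. The cube $[-r,r]^{s'}$ on the retained columns lies in $W$.

Let $Y_j=\sum_iy_{ij}$, and let $z_j$ be the output coordinate $w_j/r$ truncated to $[-1,1]$. Truncation only lowers the loss, so the excess risk is at least $\frac{ar}n\sum_j(|Y_j|-z_jY_j)$. We show that, for suitable random signs,
$$\mathbb E\sum_j(|Y_j|-z_jY_j)\ge c's'/4.\tag{9}$$
This proves the theorem, because $rs'=R\phi_{s'}\ge R\phi_s/4$.

**Case $c'=1$.** Take uniform signs. Flipping one sign changes one example, so privacy gives $\Pr[z_jY_j\le0]\ge(1-\delta)/(1+e^\varepsilon)\ge1/4$. This proves (9).

**Case $c'\ge2$.** Here $c'\le\sqrt k/(100\varepsilon)$. Draw independent uniform $p_j\in[-1,1]$, and then independent signs with $\mathbb Ey_{ij}=p_j$. We have $\mathbb E|Y_j|\ge c'\,\mathbb E|p_j|=c'/2$.

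Let $H(p_j)=\mathbb E[z_j\mid p_j]$. Differentiating the likelihood and integrating by parts gives
$$\mathbb E[z_j(Y_j-c'p_j)]=\mathbb E[(1-p_j^2)H'(p_j)]=2\,\mathbb E[z_jp_j].$$
Consequently,
$$\mathbb E\langle z,Y\rangle=(1+c'/2)\sum_i\mathbb EV_i,\qquad V_i=\sum_{j:(i,j)\text{ marked}}z_j(y_{ij}-p_j).$$

Define $V_i'$ by the same formula, but with $z$ computed after resampling row $i$. Given $p$, this output is independent of the original row. So $\mathbb EV_i'=0$ and $\mathbb E|V_i'|\le\sqrt{k_i}$. Both variables are bounded by $2k_i$. Applying privacy to their positive and negative parts gives
$$\mathbb EV_i\le(e^\varepsilon-1)\sqrt{k_i}+4\delta k_i.$$
By (8) and $c'\le n$,
$$\mathbb E\langle z,Y\rangle\le c's'\big(8\varepsilon c'/\sqrt k+4\delta c'\big)\le0.12\,c's'.$$
This proves (9). ∎

## Appendix D. Proofs for Section 5

**Proof of Proposition 2.** Fix a block with integer $c$ and $s=|S|$, and mark $c$ entries per column as above. Let $e=\sum_i(A_i-A'_i)$. Any vector $x$ has fewer than $s/4$ coordinates above $4\|x\|_*/\phi_s$. So at least half the columns of $S$ satisfy both $D_j\le4\|D\|_*/\phi_s$ and $e_j\le4\|e\|_*/\phi_s$.

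If $ac\phi_s\le8\|e\|_*$, we are done. Otherwise, in each such column the marked entries of $A'$ sum to at least $ac/2$, so their squares sum to at least $a^2c/4$. Hence
$$|X|\ge\sum_{i\in X}\|A'_i/D\|_2^2\ge\frac s2\cdot\frac{a^2c}4\cdot\frac{\phi_s^2}{16\|D\|_*^2}.$$
This gives $a\phi_s\sqrt{cs/|X|}\le12\|D\|_*$. ∎

**Proof of Proposition 3.** Given a block with $s=|S|$, put $k=\lceil cs/|X|\rceil\le s$. Some row has at least $k$ entries $\ge a$, so $k\le k_0$ and $a\le1/\|\mathbf 1_k\|_\sharp$. Also $c\le nk/s$. This proves the upper bound.

Conversely, fix $k$ and $s$. Give each row $k$ entries equal to $a=1/\|\mathbf 1_k\|_\sharp$, placed cyclically in $s$ columns. If $nk\ge s$, this is a block with $c=\lfloor nk/s\rfloor$ and $|X|=n$, which has the required value up to a factor of two. If $nk<s$, the $nk$ occupied columns form a block of value $a\phi_{nk}\ge a\phi_s\,nk/s$. ∎
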